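# The Approximation Threshold for the Pareto Set of the Multicriteria Axial Assignment Problem with Perimeter Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the $k$-index axial assignment problem with $m$ criteria, where the cost of an assignment in each criterion is its perimeter. Every criterion has its own distances, which satisfy the triangle inequality. For fixed $k\ge3$, $m\ge1$, and $\varepsilon>0$, a deterministic polynomial algorithm is constructed that approximates the entire Pareto set within the factor $2-2/k+\varepsilon$ in all criteria at once. The algorithm builds feasible solutions whose union has only small connected components and then combines them. Unless P = NP, no constant below $2-2/k$ is achievable. Under this assumption, the threshold for the three-index problem is therefore $4/3$ for every fixed number of criteria.

*Keywords:* axial assignment problem, multicriteria problems, Pareto set, combining solutions, triangle inequality, approximation algorithms

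## 1. INTRODUCTION

Multi-index axial assignment problems arise in scheduling, tracking, and logistics [1, 2]. With arbitrary costs, even the three-index problem has no constant-factor approximation unless P = NP [3]. The situation changes when the cost of a triple is its perimeter in a metric space. This case is NP-hard already in the plane [4], but Crama and Spieksma [3] gave a $4/3$-approximation for it. Related costs with more indices were treated in [5], and a sharp threshold for bottleneck costs was found in [6]. All these results concern one criterion.

Afraimovich and Emelin [7] showed that two feasible solutions are combined by choosing one of them on each connected component of their union. In [8], they used this operation to estimate the Pareto set of a two-criteria problem. Their heuristic optimizes weighted sums of the criteria and combines the results. Their first experiment uses perimeters in two unrelated metrics. This raises the question of how closely a method of this kind can be guaranteed to approach the true Pareto set. Joining matchings supplied by the randomized scheme of Papadimitriou and Yannakakis [9] gives the factor $2+\varepsilon$. We know of no published factor below 2 that holds for every fixed number of criteria.

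The main result of this paper (Theorems 2 and 3) answers the question for perimeter costs. With fixed numbers of indices and criteria, the single-criterion factor $2-2/k$ can be attained, up to $\varepsilon$, in all criteria and along the whole Pareto set. The difficulty is that combining gains nothing when the union of the solutions is connected. Cutting a large component is cheap only if its diameter is small. We show that, once a bounded number of assignments and balls have been fixed, the optimal solutions of a relaxation for all weighted sums in a finite grid have a union whose components are all of small diameter. To show that the constant cannot be lowered, we also include a complete proof of a matching single-criterion bound, assuming P ≠ NP (Theorem 4).

Several tools come from earlier work. Cycle covers were used for multicriteria tours in [10]. Cutting alternating cycles and rounding under several budgets appear in [11–13], and balls of random radius in [14]. The lower bound joins label cover with graphs of large girth, as Andrews did for network design [15]. It also uses random lifts [16] and a discrete form of the calibrations of [17].

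Section 2 states the problem. Section 3 presents the combining algorithm, and Section 4 applies it to the Pareto set. Section 5 proves the lower bound.

## 2. PROBLEM STATEMENT

Let $I_1,\dots,I_k$, $k\ge3$, be disjoint sets of cardinality $n$. The elements of $I_a$ are called *points of color* $a$, and colors are taken modulo $k$. Let $d_1,\dots,d_m$ be nonnegative integer distances on the points. Each is symmetric, vanishes on the diagonal, and satisfies the triangle inequality. Distinct points may be at distance zero. The cost of a tuple $X=(p_1,\dots,p_k)\in I_1\times\dots\times I_k$ in criterion $h$ is its perimeter
$$c_h(X)=d_h(p_1,p_2)+\dots+d_h(p_{k-1},p_k)+d_h(p_k,p_1).$$
We denote by $Z_{k,m}$ the problem
$$\sum_{X\ni p}x_X=1,\quad p\in I_1\cup\dots\cup I_k,\qquad x_X\in\{0,1\},\tag{1}$$
$$C_h(x)=\sum_X c_h(X)x_X\to\min,\quad h=\overline{1,m}.\tag{2}$$

Following [9], a set of feasible solutions is a *$\rho$-approximation of the Pareto set* if, for every feasible $x^*$, it contains a solution $x$ with $C_h(x)\le\rho\,C_h(x^*)$ for all $h$. Put
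$$\rho_k=2-2/k.$$

A *cover* is a permutation $\sigma$ of the points with $\sigma(I_a)=I_{a+1}$ for all $a$. Its arcs are the pairs $(p,\sigma p)$, and $d_h(\sigma)$ is their total length. A feasible solution $x$ corresponds to a cover all of whose cycles have $k$ arcs, and the lengths of this cover are the values $C_h(x)$. A shortest cover for one distance is found by solving $k$ two-index assignment problems.

Conversely, a cover $\sigma$ generates $k$ feasible solutions $x^1(\sigma),\dots,x^k(\sigma)$. The solution $x^a(\sigma)$ consists of the tuples $\{p,\sigma p,\dots,\sigma^{k-1}p\}$, $p\in I_a$. Choosing one of these solutions separately on each cycle of $\sigma$ again gives a feasible solution. This is a combination in the sense of [7, 8].

**Proposition 1.** *Let a cycle of $\sigma$ have $d_h$-length $t$. On this cycle, each $x^a(\sigma)$ costs at most $2t$ in criterion $h$, and the average over $a$ is at most $\rho_kt$.*

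**Proof.** Deleting the arcs that enter $I_a$ breaks the cycle into paths, one for each tuple of $x^a(\sigma)$. By the triangle inequality, the perimeter of a tuple is at most twice the length of its path. Each arc is retained for $k-1$ of the $k$ values of $a$. ∎

## 3. COMBINING SOLUTIONS WITHIN SMALL BLOCKS

In this section the distances may be rational, and $d=d_1+\dots+d_m$. We are given covers $\sigma_1,\dots,\sigma_r$, rational weights $\alpha_t\ge0$ with sum 1, a number $T$, and a rational $\theta\in(0,1/k]$. The connected components of the union of the covers are called *blocks*. Assume that
$$d(\sigma_t)\le T\ \text{ for all } t,\qquad\text{every block has $d$-diameter at most }\theta^2.\tag{3}$$

The algorithm uses two operations, *splitting* and *selection*. They are specified in Propositions 2 and 3 below.

**Algorithm 1.** Constructing a feasible solution from a weighted family of covers.

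*Step 1.* Discard the covers of weight zero, renumber the others, and let $\sigma:=\sigma_1$. For each subsequent $t$, do the following.

- Split the permutation $\tau=\sigma^{-1}\sigma_t$, with weights $\omega(p)=d(p,\sigma p)+d(p,\sigma_tp)$, obtaining $\tau'$.
- On each cycle of $\tau'$, select between the arcs of $\sigma$ and the arcs of $\sigma\tau'$ that leave its points. Use their vectors of lengths and probabilities in the ratio $(\alpha_1+\dots+\alpha_{t-1}):\alpha_t$.
- Let $\sigma$ be the resulting cover.

*Step 2.* Split the permutation $\tau=\sigma^k$ of $I_1$, where $\omega(p)$ is the $d$-length of the $k$ arcs leading from $p$ to $\tau p$. For every $p\in I_1$, redirect the arc leaving $\sigma^{k-1}p$ to $\tau'p$. Denote the new cover by $\tilde\sigma$.

*Step 3.* On each cycle of $\tilde\sigma$, select among $x^1(\tilde\sigma),\dots,x^k(\tilde\sigma)$, using their cost vectors and equal probabilities. Output this combination.

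**Example 1.** We illustrate Step 3. Let $k=m=3$ and $n=6$, and let the cover consist of three hexagons. In criterion $h$, the arcs leaving $I_h$ have length 0 and the other arcs have length 1. Distances within a hexagon are measured along it, and points of different hexagons are at distance 2.

The cover has lengths $(12,12,12)$. The three solutions it generates have costs $(12,12,24)$, $(24,12,12)$, and $(12,24,12)$, so each loses a factor of 2 in some criterion. Taking a different solution on each hexagon gives $(16,16,16)$.

We now justify the algorithm.

**Proposition 2 (splitting).** *Let $\tau$ be a permutation of a set whose elements have weights in $[0,\theta]$, with total weight $\Omega$. In polynomial time, one can change at most $2\Omega/\theta$ of its values to obtain a permutation $\tau'$ with the following property. Every cycle of $\tau'$ lies within a cycle of $\tau$, has weight at most $2\theta$, and contains at most one changed value.*

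**Proof.** Traverse each cycle of weight $t>2\theta$, ending a segment as soon as its weight reaches $\theta$. This gives at most $t/\theta+1\le2t/\theta$ segments, each of weight at most $2\theta$. Close each segment into a cycle. ∎

**Proposition 3 (selection).** *Suppose that $q$ finite lists of rational vectors in $[0,\beta]^m$ are given, each with a rational probability distribution. In polynomial time, one can choose a vector from each list so that their sum exceeds the sum of the means by at most $m\beta$ in every coordinate.*

**Proof.** Consider the polytope of all families of distributions whose sum of means is at most the given one. Besides nonnegativity, it has $q+m$ constraints. A vertex of it therefore has at most $q+m$ positive coordinates, so at most $m$ lists have more than one. Choose arbitrarily in these lists and follow the vertex in the others. ∎

**Theorem 1.** *Under condition (3), Algorithm 1 runs in polynomial time and outputs a feasible solution $x$ with*
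$$C_h(x)\le\rho_k\sum_{t=1}^r\alpha_td_h(\sigma_t)+A\theta,\quad h=\overline{1,m},$$
*where $A$ depends only on $k$, $m$, $r$, and $T$.*

**Proof.** Constants in $O(\cdot)$ depend only on $k,m,r,T$. By induction, the current cover has all its arcs within blocks and has $d$-length $O(1)$.

At Step 1, the weights are at most $2\theta^2\le\theta$. The permutation $\tau$ preserves colors and blocks, and hence so does $\tau'$. Thus $\sigma\tau'$ is a cover with arcs within blocks. It differs from $\sigma_t$ in $O(1/\theta)$ arcs, each of length at most $\theta^2$. Therefore $d_h(\sigma\tau')\le d_h(\sigma_t)+O(\theta)$.

The covers $\sigma$ and $\sigma\tau'$ map each cycle of $\tau'$ onto the same set, so any selection gives a cover. Both alternatives on a cycle have $d$-length at most $3\theta$. By Proposition 3, each iteration adds an error $O(\theta)$. After Step 1,
$$d_h(\sigma)\le\sum_t\alpha_td_h(\sigma_t)+O(\theta).$$

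At Step 2, the weights are at most $k\theta^2\le\theta$. Again $O(1/\theta)$ arcs are replaced within blocks. So the same bound holds for $\tilde\sigma$, and each cycle of $\tilde\sigma$ has $d$-length at most $3\theta$. It remains to apply Proposition 1, and Proposition 3 with $\beta=6\theta$. All these operations are polynomial. ∎

## 4. CONSTRUCTING AN APPROXIMATION OF THE PARETO SET

We now secure condition (3) for an arbitrary instance. Fix $k$, $m$, and a rational $\varepsilon\in(0,1)$. Put
$$\varepsilon_0=\varepsilon/10,\quad N=\lceil m/\varepsilon_0\rceil,\quad r=N^m,\quad T=Nm,\quad N'=\lceil rT/\varepsilon_0\rceil.$$
Choose a rational $\theta\in(0,1/k]$ with $A\theta\le\varepsilon_0$, and put
$$\delta=\theta^2/6,\qquad\gamma=\delta/(8rN),\qquad s=\lceil2m/\gamma\rceil,\qquad s'=\lceil sm/\delta\rceil.$$
None of these numbers depends on the instance. Let $B(p,R)$ denote the closed ball for the distance $d$.

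**Algorithm 2.** Approximating the Pareto set of $Z_{k,m}$.

Perform Steps 3–5 for every choice at Steps 1 and 2, and output all solutions obtained.

*Step 1.* For each $h$, choose $b_h\in\{1,2,4,\dots\}$ not exceeding $1+2kn\max d_h$. Replace $d_h$ by $d_h/b_h$, and let $d=\sum_hd_h$.

*Step 2.* Choose a sequence $z_1,z_2,\dots$ of at most $s$ points, a radius $R\le3\delta$ among the values of $d$, and at most $s'$ disjoint tuples. Fix these tuples and remove their points.

*Step 3.* Put each remaining point in $U_i$ if $B(z_i,R)$ is the first of the balls to contain it. Put it in $U_0$ if no ball contains it. Abandon the choice if some $U_i$, $i\ge0$, has unequal numbers of points of different colors.

*Step 4.* For each $\lambda\in\{1,\dots,N\}^m$, find a cover $\sigma_\lambda$ of the remaining points that minimizes $d_\lambda=\sum_h\lambda_hd_h$ among the covers preserving every $U_i$.

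*Step 5.* If these covers satisfy (3), apply Algorithm 1 to them with every weight vector $\alpha$ whose entries are multiples of $1/N'$. Add the fixed tuples to each result.

For the analysis, fix a feasible solution $x^*$. Let $b_h$ be the least number in $\{1,2,4,\dots\}$ that is at least $C_h(x^*)$. After scaling, the arcs of $x^*$ have total $d$-length at most $m$. Call a point $p$ *loaded* if the arcs of $x^*$ with an endpoint in $B(p,\delta)$ have total $d$-length greater than $\gamma$.

**Proposition 4.** *There is a choice at Step 2 for which the fixed tuples belong to $x^*$, every other tuple of $x^*$ lies within one set $U_i$, and $U_0$ contains no loaded point.*

**Proof.** Take a maximal set of loaded points $z_i$ with pairwise distances greater than $2\delta$. The balls $B(z_i,\delta)$ are disjoint, and an arc has endpoints in at most two of them. Hence there are at most $2m/\gamma$ such points. Every loaded point is within $2\delta$ of one of them.

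Choose $R$ uniformly in $[2\delta,3\delta]$. The probability that $B(z_i,R)$ contains some but not all points of a given tuple is at most the $d$-perimeter of the tuple divided by $\delta$. So for some $R$, at most $sm/\delta$ tuples of $x^*$ are cut by a ball. Fix these tuples. Finally, decrease $R$ to the largest value of $d$ not exceeding it, which changes no ball. ∎

From now on, consider this choice. Let $\sigma^*$ be the cover formed by the unfixed tuples of $x^*$. It is admissible at Step 4.

**Proposition 5.** *The covers $\sigma_\lambda$ satisfy condition (3).*

**Proof.** Since $d\le d_\lambda\le Nd$, we have $d(\sigma_\lambda)\le Nd(\sigma^*)\le T$. A block within $U_i$, $i\ge1$, has diameter at most $6\delta=\theta^2$. It remains to consider $U_0$.

Fix $\lambda$ and a cycle $\Gamma\subseteq U_0$ of the permutation $(\sigma^*)^{-1}\sigma_\lambda$. The arcs of $\sigma_\lambda$ and $\sigma^*$ leaving $\Gamma$ form a closed alternating walk. Let $u$ and $u^*$ be their respective total $d$-lengths. Exchanging the former arcs for the latter gives an admissible cover. By the optimality of $\sigma_\lambda$,
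$$u\le Nu^*.\tag{4}$$

Let $t=u+u^*$ be the length of the walk. Traverse it, starting a new ball whenever the distance traveled from the last center exceeds $\delta$. This covers its vertices by at most $1+t/\delta$ balls of radius $\delta$ centered in $U_0$. No center is loaded, so
$$t\le2Nu^*\le2N\gamma(1+t/\delta)\le(\delta+t)/4.$$
Thus $t\le\delta/3$.

Now let $p\in U_0$. Consider the arcs of $\sigma_\lambda$ in $U_0$ that have an endpoint in $B(p,\delta/2)$. Their alternating walks lie inside $B(p,\delta)$, and different walks use different arcs of $\sigma^*$. Since $p$ is not loaded, (4) bounds the total length of the arcs considered by $N\gamma$.

Over all $\lambda$, the total is at most $rN\gamma=\delta/8$. A simple path from $p$ to the outside of $B(p,\delta/2)$ in the union of the covers would need such arcs of total length greater than $\delta/2$. So the block of $p$ lies in this ball and has diameter at most $\delta$. ∎

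**Proposition 6.** *One of the weight vectors at Step 5 satisfies*
$$\sum_\lambda\alpha_\lambda d_h(\sigma_\lambda)\le d_h(\sigma^*)+2\varepsilon_0,\quad h=\overline{1,m}.$$

**Proof.** For a probability vector $\nu\in\mathbb R^m$, put $\lambda_h=\max(1,\lceil N\nu_h\rceil)$. Then $N\nu_h\le\lambda_h\le N\nu_h+1$, and
$$\sum_h\nu_hd_h(\sigma_\lambda)\le\frac{d_\lambda(\sigma_\lambda)}N\le\frac{d_\lambda(\sigma^*)}N\le\sum_h\nu_hd_h(\sigma^*)+\frac mN.$$
Apply the minimax theorem to the matrix with entries $d_h(\sigma_\lambda)-d_h(\sigma^*)$. It gives a distribution $\alpha$ with error at most $m/N\le\varepsilon_0$ for every $h$. Round $\alpha$ to a distribution on the grid, changing each entry by at most $1/N'$. The additional error is at most $rT/N'\le\varepsilon_0$. ∎

**Theorem 2.** *Algorithm 2 constructs a $(2-2/k+\varepsilon)$-approximation of the Pareto set of $Z_{k,m}$.*

**Proof.** Given $x^*$, take the choices from Propositions 4 and 6. By Proposition 5, Theorem 1 applies. The fixed tuples have the same cost in the output $x$ as in $x^*$. Returning to the original distances, we get
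$$C_h(x)\le\rho_kC_h(x^*)+(2\rho_k+1)\varepsilon_0b_h\le\rho_kC_h(x^*)+\varepsilon b_h/2.$$
If $C_h(x^*)>0$, then $b_h\le2C_h(x^*)$, which gives the claim. Otherwise $b_h=1$, and the integer $C_h(x)$ is zero. ∎

**Theorem 3.** *For fixed $k$, $m$, and $\varepsilon$, Algorithm 2 runs in time polynomial in the binary length of the input.*

**Proof.** Step 1 has $O(\log^m(2+n\max_h\max d_h))$ choices, and Step 2 has $O(n^{s+2+ks'})$. Each requires a bounded number of two-index assignment problems and calls to Algorithm 1. ∎

The exponent is large, so Theorem 3 should not be read as a claim of practical efficiency.

## 5. OPTIMALITY OF THE APPROXIMATION FACTOR

This section uses one criterion, with tuple cost $c(X)$ and total cost $C(x)$. Its auxiliary notation is independent of Sections 3 and 4. Constants in $O(\cdot)$ depend only on $k$.

An instance of *label cover* is a $\Delta$-regular bipartite multigraph $(U,V,E)$ with maps $\pi_e:\Sigma\to\Sigma$, $e\in E$. A labeling of the vertices by elements of $\Sigma$ satisfies $e$ if $\pi_e$ maps the label of its end in $U$ to the label of its end in $V$. We use the following consequence of [18–20].

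*For every $\delta>0$, there are constants $\Delta$ and $|\Sigma|$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges (positive instances) from those where every labeling satisfies at most a fraction $\delta$ (negative instances).*

The usual statement has constant degrees $\Delta_U$ and $\Delta_V$ on the two sides. To equalize them, replace every vertex by as many copies as its degree, and every edge by all edges between the copies. Choosing a random copy of each vertex shows that the optimum is unchanged. By König's theorem, $E$ splits into perfect matchings $E_1,\dots,E_\Delta$.

We build four graphs, each projecting onto the next: $H\to G_2\to G_1\to G_0$. A solution on $H$ can be cheap only if it uses subgraphs with many cycles. The reduction makes the extensive use of such subgraphs reveal a good labeling.

### 5.1. The Reduction

Take a large integer $w$, and put
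$$b=w^2,\quad J=3^wb,\quad\ell=wJ,\quad L=w\ell,\quad\eta=1/(wk^{w+1}).$$

**The graph $G_0$.** A *center* is a vector $y\in\mathbb Z^k$ with coordinate sum 1 and $1\le y_a\le\ell$ for $a<k$. A *site* is a vector $z$ such that all the vectors $z+\mathbf e_a$, $a=\overline{1,k}$, are centers. Here the $\mathbf e_a$ are the unit vectors.

For each center $y$ and color $a$, draw an edge of color $a$ from $y$ to the site $y-\mathbf e_a$. If this vector is not a site, end the edge at a new pendant vertex with that position, called a *terminal* of color $a$. Write $\xi(v)\in\mathbb Z^k$ for the position of a vertex $v$. Every site and center has one edge of each color. Each color has $\ell^{k-1}-(\ell-1)^{k-1}$ terminals.

The *cell* of a nonterminal $v$ is $(\lceil\xi_a(v)/b\rceil)_{a<k}$. Edges within a cell have length 1. Edges between cells, called *switches*, have length $w$. Edges at terminals have length $J$. Switches form at most a fraction $1/b$ of the edges, and terminal edges at most a fraction $k/\ell$. The mean edge length is therefore $1+O(1/w)$.

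**The graph $G_1$.** A *lift* with $Z$ sheets replaces each vertex by $Z$ copies and each edge by a perfect matching between the copies. Positions, cells, colors, and lengths are inherited.

**Proposition 7.** *There is $\gamma>0$, depending only on $k$ and $w$, with the following property. For all $K$ and $\Delta$, there is a lift $G_1$ of $G_0$, with some number $Z$ of sheets and with marks from $\{1,\dots,K\}\times\{1,\dots,\Delta\}$ on its switches, such that:*

*(a) there is no cycle with at most $L$ edges;*

*(b) any $s\le\gamma Z$ vertices span at most $(1+\eta)s$ edges;*

*(c) if a walk in $G_0$ with at most $L$ edges is lifted from a uniformly random sheet, then each sequence of marks on its distinct switches, listed in order of first appearance, is at most twice as likely as under independent uniform marks.*

**Proof.** Orient the edges of $G_0$. The free group on these edges is residually finite. It therefore has a finite quotient in which no nonempty reduced word of length at most $L$ is trivial. Take the elements of this quotient as sheets, and let each edge act by multiplication. The resulting lift $G'$ satisfies (a), and so does every lift of $G'$.

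Let $G'$ have $\nu$ vertices, and take a uniformly random lift of it with $Z'$ sheets. Let $s\le Z'/4$ and $j=\lceil(1+\eta)s\rceil$. Any $j$ prescribed edges are present with probability at most $(2/Z')^j$. So the probability that some $s$ vertices span $j$ edges is at most
$$\left(\frac{e\nu Z'}s\right)^s\left(\frac{es}{Z'}\right)^j\le\left[e^2\nu\left(\frac{es}{Z'}\right)^\eta\right]^s.$$
Choose $\gamma'\le1/4$ with $e^2\nu(e\gamma')^\eta\le1/3$. The sum over $1\le s\le\gamma'Z'$ is then less than 1. This gives (b) for every $Z'$, with $\gamma$ equal to $\gamma'$ divided by the number of sheets of $G'$.

By (a), a lifted walk with at most $L$ edges is closed exactly when its projection cancels completely by deleting immediate reversals. Thus all $Z$ lifts of a given walk trace isomorphic trees in the same way. Each shares an edge with at most $L^2$ of the lifts.

Choose the marks independently and uniformly. The number of lifts showing a given sequence has mean at least $Z(K\Delta)^{-L}$ and variance at most $L^2Z$. The number of walks and sequences does not depend on $Z$. Chebyshev's inequality and a union bound give (c) for large $Z$. ∎

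Put $M=4k\ell^{k-1}/\gamma$, and choose $K$ so large that
$$|V(G_0)|\,k^{L+1}\cdot\frac{2(L+2M+4)}K\le\frac1{Lk^L}.\tag{5}$$
Take label cover with $\delta=K^{-3}$. This determines $\Delta$ and $\Sigma$, and then $G_1$. All these objects depend only on $k$ and $w$.

**The graph $G_2$.** Its vertices are the pairs $(v,q)$ with $v\in V(G_1)$ and $q\in(U\cup V)^K$. An edge $vv'$ of $G_1$ joins $(v,q)$ to $(v',q')$. Here $q'=q$, unless the edge is a switch with mark $(i,j)$. In that case $q'$ is obtained by replacing $q_i$ with its partner in $E_j$. Thus $G_2$ is a lift of $G_1$ with $Q=|U\cup V|^K$ sheets. It has $S=k\ell^{k-1}ZQ$ edges.

**The graph $H$.** Keep the terminals of $G_2$. Replace every other vertex $(v,q)$ by the vertices $(v,q,s)$, $s\in\Sigma^K$. Replace each edge by edges of the same length, as follows.

- A unit edge joins copies with equal $s$.
- A terminal edge joins the terminal to all copies of its neighbor.
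- A switch with mark $(i,j)$ joins $(v,q,s)$ to $(v',q',s')$ if $s$ and $s'$ agree outside coordinate $i$, and the labels $s_i,s_i'$ satisfy the edge of $E_j$ between $q_i$ and $q_i'$.

The vertices with given $(q,s)$ form a *layer*. A layer projects injectively into $G_1$.

**The assignment instance.** Place one point of color $a$ at each terminal of color $a$. Place $k-1$ points of each color at every other vertex of $H$. The distance $d$ is the minimum of $L+1$ and the shortest path distance in $H$. The instance is built in polynomial time.

**Proposition 8.** *For a positive instance, there is a feasible solution of cost at most $(2+O(1/w))S$.*

**Proof.** For each $q$, keep the layer in which $s_i$ is the label of $q_i$ in a satisfying labeling, for all $i$. Together with the terminals, these layers span a copy of $G_2$.

For each edge of color $a$ in this copy, form a tuple. Take its point of color $a$ from the site or terminal, and its other points from the center. Its cost is at most twice the length of the edge. These tuples use all terminal points, all points at the centers of the copy, and one point of each color at its sites. The remaining points form tuples of cost zero. ∎

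### 5.2. A Potential Function

For a vertex $v$ of any of the four graphs, and a tuple $X=(p_1,\dots,p_k)$, put
$$\varphi_a(v)=\sum_{i=1}^k\xi_i(v)-k\xi_a(v),\qquad\varphi(X)=\sum_{a=1}^k\varphi_a(p_a).$$
Points are identified here with their vertices. We have $\sum_a\varphi_a(v)=0$, so only terminals contribute to the total potential of a solution.

Along an edge of color $a$, directed away from its center, $\varphi_a$ increases by $k-1$. Summing over the edges of $G_2$, the sites and centers cancel. Hence every feasible solution satisfies
$$\sum_{X:\,x_X=1}\varphi(X)=(k-1)S.\tag{6}$$

For $f\in\mathbb R^k$, write $\|f\|=\max_af_a-\min_af_a$.

**Proposition 9.** *Consider a family of tuples $X$ located in $G_1$, each contained in a subtree $T_X$ with $|T_X|$ edges. Let $t(e)$ be the number of these trees containing $e$. Let $\mu(v)\in\mathbb Z^k$ count the points of the family at $v$ by color. Suppose that deleting an edge set $E'$ from the union of the trees leaves at most one cycle in each component. Then*
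$$\sum_X\varphi(X)\le\frac k2\Big(\sum_X|T_X|+\sum_{e\in E'}t(e)+\sum_v\|\mu(v)\|\Big).$$

**Proof.** For $e\in T_X$, let $f_X(e)\in\{0,1\}^k$ indicate the colors whose points are separated in $T_X-e$ from the center of $e$. Put $f_X(e)=0$ for other edges, and $F(e)=\sum_Xf_X(e)$. Then $\|F(e)\|\le t(e)$.

For an edge $e$ of color $a$, put $\psi_e(f)=kf_a-\sum_if_i$. This linear form vanishes on constant vectors. Fix a root $o\in T_X$ and expand $\varphi(X)=\sum_a(\varphi_a(p_a)-\varphi_a(o))$ along the tree. The edge $e$ contributes $\psi_e(f_X(e))$, on whichever side the root lies. Consequently,
$$\sum_X\varphi(X)=\sum_e\psi_e(F(e)).$$

The branches of $T_X$ at $v$ partition the points of $X$ not located at $v$. So, up to a constant vector, $\sum_{e\ni v}F(e)$ equals $-\mu(v)$ at a center and $\mu(v)$ at any other vertex. Also, for any edges $e,e'$,
$$\psi_e(f)\le k\|f\|,\qquad\psi_e(f)-\psi_{e'}(f)\le k\|f\|.$$

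By the assumption on cycles, we can assign each edge of the union outside $E'$ to one of its ends so that no vertex receives two edges. If $v$ receives $e_v$, then
$$\sum_{e\ni v}\psi_e(F(e))=\psi_{e_v}\Big(\sum_{e\ni v}F(e)\Big)+\sum_{e\ni v,\,e\ne e_v}(\psi_e-\psi_{e_v})(F(e))\le k\|\mu(v)\|+k\sum_{e\ni v,\,e\ne e_v}t(e).$$
If $v$ receives no edge, the final bound holds with the sum over all $e\ni v$. Now sum over $v$. Every edge occurs twice on the left. On the right, an assigned edge occurs once and an edge of $E'$ twice. Since $\sum_et(e)=\sum_X|T_X|$, the claim follows. ∎

Let $X$ be a tuple of the instance with $c(X)\le L$. Join its consecutive points by shortest paths in $H$, and project the resulting closed walk to $G_1$. By Proposition 7(a), it spans a tree $T_X$. Every edge of this tree is traversed at least twice, so $|T_X|\le c(X)/2$. Proposition 9 for this single tuple gives
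$$\varphi(X)\le\frac k4c(X)+\frac{k^2}2.\tag{7}$$
If $c(X)>L$, then $\varphi(X)=O(\ell)=O(c(X)/w)$. Thus, for large $w$, (7) holds for all tuples.

### 5.3. Negative Instances

Consider a negative instance and a feasible solution of cost $C\le4S$. Call a tuple of this solution *short* if $c(X)<w$. Its closed walk uses only unit edges, so it lies in one layer. Call a layer *heavy* if its short tuples have total cost greater than $\gamma Z$. There are at most $4S/(\gamma Z)=MQ$ heavy layers.

Call a vertex of $G_2$ *bad* if it is the projection of the start of a walk in $H$ with the following properties. The walk has at most $L$ edges and avoids terminals, and its ends lie in heavy layers and in different cells.

**Proposition 10.** *There are at most $S/(Lk^L)$ bad vertices.*

**Proof.** Fix a walk in $G_0$ with at most $L$ edges, no terminals, and ends in different cells. Choose $(v,q)$ uniformly above its start. We bound the probability that some walk in $H$ projecting onto the fixed walk makes $(v,q)$ bad.

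This event depends only on $q$ and on the marks along the lift starting at $v$. By Proposition 7(c), at the price of a factor 2 we may take the marks independent and uniform.

The lift traces a tree, and the tree path between its ends contains a switch. This switch is crossed an odd number of times. Its place in the list of distinct switches can be chosen independently of $v$. Let its mark be $(i,j)$. With probability at least $1-L/K$, no other switch in the list uses coordinate $i$.

Let $q'$ be the final value of $q$. Both $q$ and $q'$ are uniformly distributed. By Markov's inequality, with probability at least $1-2M/K$ each of them has at most $K$ heavy layers.

Condition on $i$, on the other marks (none using $i$), and on the coordinates of $q$ other than $i$. Then $q$ is determined by $q_i$, and $q'$ by $q_i'$. The edge $e\in E_j$ joining $q_i$ to $q_i'$ is uniform in $E$.

Along any walk in $H$ above the lift, coordinate $i$ alternates between the ends of $e$. Its label at the end in $V$, and the image under $\pi_e$ of its label at the end in $U$, keep one common value. Hence the initial and final labels in coordinate $i$ satisfy $e$.

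Give each vertex $u\in U\cup V$ a list of labels. Include the $i$th labels of the heavy layers over $q$ when $q_i=u$, and those over $q'$ when $q_i'=u$. Omit either group if it comes from more than $K$ layers. Each list has at most $2K$ labels. Choosing labels independently from the lists shows that at most a fraction $4K^2\delta=4/K$ of the edges can be satisfied by labels from the lists.

The probability in question is thus at most $2(L+2M+4)/K$. There are at most $|V(G_0)|k^{L+1}$ walks, and $ZQ\le S$ starting vertices for each. Inequality (5) finishes the proof. ∎

**Proposition 11.** *For a negative instance, every feasible solution costs at least $(2\rho_k-O(1/w))S$.*

**Proof.** We may assume $C\le4S$. Say that a vertex set $\Omega$ of $H$ *cuts* a tuple if it contains some but not all of its points. If the positions of the vertices of $\Omega$ have diameter $D$, then the tuples of the solution satisfy
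$$\sum_{X\subseteq\Omega}\varphi(X)\le O(D)\big(\#\{\text{terminals in }\Omega\}+\#\{\text{points in }\Omega\text{ of tuples cut by }\Omega\}\big).\tag{8}$$
Indeed, fix $o\in\Omega$ and replace each $\varphi_a$ by $\varphi_a-\varphi_a(o)$. This changes no $\varphi(X)$. Each point in $\Omega$ now contributes $O(D)$ in absolute value, and the points at each nonterminal sum to zero.

*1. Neighborhood of the bad vertices.* For $r=0,\dots,L-1$, consider the vertices of $H$ whose projection to $G_2$ is within $r$ edges of a bad vertex. A tuple $X$ is cut by this set for at most $c(X)$ values of $r$. Choose $r$ for which the set, denoted $\Omega_0$, cuts at most $C/L$ tuples.

By Proposition 10, $\Omega_0$ contains at most $S/L$ terminals. By (8), the tuples inside it have total potential at most $O(\ell S/L)=O(S/w)$.

*2. Neighborhoods of the heavy layers.* For a cell $t$, let $Y_t$ consist of the vertices of heavy layers that lie in cell $t$ and whose projection is not bad. For $r=0,\dots,J-1$, put $\Omega_t(r)=\{v:d(v,Y_t)\le r\}$. These sets contain no terminals.

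For a given $r$, they are pairwise disjoint. Otherwise two sets $Y_t$ would be joined by a walk that avoids terminals and has length less than $2J\le L$. The projection of its start would be bad.

Let $n_r$ be the number of tuples cut by some $\Omega_t(r)$. Suppose a tuple $X$ has distance $r_0$ from $\bigcup_tY_t$. It meets none of the sets for $r<r_0$, and it lies inside one of them for $r\ge r_0+c(X)$. Hence $\sum_rn_r\le C$. Since
$$\sum_{r=0}^{J-1}\frac1{b+r}\ge\ln\frac Jb\ge w,$$
some $r$ satisfies $(b+r)n_r\le C/w$. Fix it, and write $\Omega_t=\Omega_t(r)$.

Apply (8) to the disjoint sets $\Omega_t\setminus\Omega_0$. The tuples inside them have total potential at most
$$O(b+r)(n_r+C/L)=O(S/w).$$

*3. Exceptional tuples.* Among the tuples not yet counted, call a tuple *exceptional* if it is not short or is cut by $\Omega_0$ or some $\Omega_t$. There are $O(S/w)$ exceptional tuples. By (7), their total potential is at most $k/4$ times their cost, plus $O(S/w)$.

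*4. The remaining tuples.* These are short and avoid $\Omega_0$ and all $\Omega_t$. Every vertex of a heavy layer lies in one of these sets. So the remaining tuples lie in layers that are not heavy.

Consider those in one layer, with total cost $C'\le\gamma Z$. The union of their trees $T_X$ has at most $C'$ nonisolated vertices. By Proposition 7(b), deleting a set $E'$ of at most $\eta C'$ edges leaves at most one cycle in each component.

If $e\in T_X$, the first point of $X$ projects to a vertex fewer than $w$ edges from the center of $e$. There are at most $k^w$ such vertices, each with $k-1$ points of the first color in this layer. Hence $t(e)\le k^{w+1}$, and $\sum_{e\in E'}t(e)\le C'/w$.

At a vertex used by the remaining tuples, there are equally many points of each color. Each of these points belongs to a remaining tuple of the same layer or to an exceptional tuple. So $\|\mu(v)\|$ is at most the number of points of exceptional tuples at that vertex.

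Apply Proposition 9 in each layer and sum. The remaining tuples have total potential at most $k/4$ times their cost, plus $O(S/w)$.

Adding the four bounds and using (6), we get $(k-1)S\le kC/4+O(S/w)$. This is the claim. ∎

**Theorem 4.** *Let $k\ge3$, $m\ge1$, and $1\le\rho<2-2/k$ be fixed. Unless P = NP, no polynomial algorithm constructs a $\rho$-approximation of the Pareto set of $Z_{k,m}$. This holds even when the distances are bounded by a constant depending on $k$ and $\rho$.*

**Proof.** Choose $w$ so that the ratio of the bounds in Propositions 11 and 8 exceeds $\rho$. Use the constructed distance, which is at most $L+1$, in all $m$ criteria. The cheapest solution in a $\rho$-approximation of the Pareto set then distinguishes positive from negative instances of label cover. ∎

## 6. CONCLUSIONS

For perimeter costs satisfying the triangle inequality, and for fixed numbers of indices and criteria, the Pareto set of the $k$-index axial assignment problem can be approximated in polynomial time within any constant factor above $2-2/k$. Unless P = NP, it cannot be approximated within any constant factor below this value. In particular, the threshold $4/3$ for three indices does not grow when criteria are added. The algorithm follows the scheme of [8], optimizing weighted sums and then combining. Its guarantee comes from first making the connected components small.

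Two questions are left open. The first is whether the dependence on $\varepsilon$ can be removed from the exponent of the running time. The second concerns $k\ge4$ with the sum of all pairwise distances as the cost [5]. There the union of the pairwise matchings no longer consists of cycles, and the splitting operation does not apply.
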